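\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\diag}{\operatorname{diag}}

\allowdisplaybreaks

\begin{document}

\title{A Direct Proof of Adaptive Output Synchronization along Bounded Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kim and De Persis gave two adaptive internal-model controllers for incrementally output-feedback passive systems on a connected undirected graph, and proved that each synchronizes the outputs along every bounded closed-loop solution.
This note proves both theorems, with the same hypotheses and conclusions, from a single scalar inequality: the cube of a local synchronization error is at most a constant times the remaining increase of its adaptive gain.
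The proof uses no Lyapunov function, no passivity, and no property of the internal models.
Separately, a shortened form of the original energy estimate shows that a bound on the state of one system implies a bound on the whole closed-loop solution.
\end{abstract}

\begin{IEEEkeywords}
Output synchronization, adaptive coupling, incremental output-feedback passivity, solution boundedness.
\end{IEEEkeywords}

\section{Introduction} \label{sec:Intro}

Passivity is a standard tool for proving that diffusively coupled nonlinear systems synchronize.
If the systems fall short of incremental passivity, the usual sufficient conditions ask the coupling to make up the deficit \cite{Stan07}.
Adaptive gains remove the need to know how much coupling this takes.
Shafi and Arcak \cite{Shafi14} let the weight of each edge integrate the squared output difference across it, and Li \emph{et al.} \cite{Li13} studied gains at the edges and at the nodes for linear agents.
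Disturbances that differ from node to node can be compensated by internal models \cite{Bai13,Burger15}.

Kim and De Persis \cite{Kim15} combined adaptation with internal models for incrementally output-feedback passive (iOFP) systems on a connected undirected graph.
Their main results, \cite[Theorems 1 and 2]{Kim15}, treat controllers at the nodes and at the edges, and state that the outputs synchronize along bounded closed-loop solutions.
Each proof builds a Lyapunov function from the storage functions, the internal model errors, and the distances of the gains from a large reference value.
Its decay makes the synchronization error square integrable, and Barb\u{a}lat's lemma then gives convergence.
The two controllers need different Lyapunov functions, and three auxiliary lemmas support the computations.

In this note, we show that the two theorems do not require this construction.
The gains are part of the closed-loop state, so they are bounded by hypothesis, and being monotone, they converge.
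The errors that drive them have bounded derivatives, so an error of size $r$ forces a further increase of order $r^3$ in the corresponding gain.
The errors must therefore vanish.
This is the entire proof, and it is the same for both controllers (Section~\ref{sec:Sync}).

The Lyapunov functions of \cite{Kim15} also yield bounds on the controller states.
These bounds are not part of the two theorems, but they are used in \cite[Proposition 3]{Kim15} to verify the boundedness hypothesis.
So that this information is not lost, we derive them in Section~\ref{sec:Bounded}.
The functions used there are those of \cite{Kim15}.
Since convergence has already been settled, we only have to show that they do not increase.

Both ingredients of our proof are known.
That a bounded gain with $\dot k=\|y\|^2$ makes $y$ square integrable is a standard step in high-gain adaptive control \cite{Byrnes84,Ilchmann06}.
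For networks, the relation between the final gain and the integral of the squared error is noted in \cite[Example 1]{Shafi14}, although the convergence proof there uses a Lyapunov function.
The closest argument we know is that of Stoorvogel \emph{et al.} \cite[Lemmas 1 and 4]{Stoorvogel26}, who deduce asymptotic error bounds from boundedness of the gains for linear agents with dead-zone adaptation.
Our cubic estimate is an elementary quantitative form of Barb\u{a}lat's lemma, in the spirit of \cite{Tao97,Farkas16}.
What we add is the observation that these two steps alone prove the theorems of \cite{Kim15}.

{\it Notation:}
Let $\cG$ be a connected undirected graph with nodes $\cN=\{1,\dots,N\}$, $N\ge2$, and $E$ edges, each counted once.
The weights $a_{ij}=a_{ji}$ are positive on edges and zero otherwise.
If edge $g$, arbitrarily oriented, goes from $i$ to $j$, then column $g$ of the incidence matrix $B\in\bR^{N\times E}$ has $-\sqrt{a_{ij}}$ in row $i$, $\sqrt{a_{ij}}$ in row $j$, and zeros elsewhere.
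The Laplacian is $L=BB^\top$, and $\lambda_2$ is its smallest positive eigenvalue.
By connectedness, $\ker L=\ker B^\top$ is spanned by the all-ones vector $1_N$.
The orthogonal projector onto $1_N^\perp$ is $\Pi=I_N-1_N1_N^\top/N$.
We write $M^+$ for the Moore--Penrose pseudoinverse of a matrix $M$ and $\|\cdot\|$ for the Euclidean norm.
Dropping a node or edge index means stacking, as in $y=[y_1;\cdots;y_N]$.
Graph matrices act on stacked vectors blockwise; for instance, $Ly$ means $(L\otimes I_q)y$.

\section{Problem Formulation} \label{sec:Problem}

We work in the setting of \cite{Kim15}.
Node $i\in\cN$ carries the system
\begin{align}
	\dot x_i=f(x_i,u_i,d_i),\qquad y_i=h(x_i), \label{eq:System}
\end{align}
where $x_i\in\bR^n$, $u_i,d_i,y_i\in\bR^q$, $f$ is locally Lipschitz, and $h$ is continuously differentiable.
The iOFP assumption provides a constant $\sigma\in\bR$, class $\cK_\infty$ functions $\underline\alpha,\overline\alpha$, and a differentiable function $\Phi$ with
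$\underline\alpha(\|z-z'\|)\le\Phi(z,z')\le\overline\alpha(\|z-z'\|)$, such that $\Phi_{ij}:=\Phi(x_i,x_j)$ satisfies
\begin{align}
	\dot\Phi_{ij}\le\sigma\|y_i-y_j\|^2+(y_i-y_j)^\top(u_i+d_i-u_j-d_j) \label{eq:iOFP}
\end{align}
for all values of the states, inputs, and disturbances.

The disturbances come from exosystems $\dot w_i=s_i(w_i)$, $d_i=R_iw_i$, where $s_i(0)=0$ and
\begin{align}
	(z-z')^\top\big(s_i(z)-s_i(z')\big)\le0,\qquad z,z'\in\bR^{m_i}. \label{eq:Exo}
\end{align}
Taking $z'=0$ shows that $\|w_i(t)\|$ does not increase, so $w$ and $d$ are bounded.

The controllers measure the node errors or the edge errors, which are the blocks $\rho_i,\varrho_g\in\bR^q$ of
\begin{align*}
	\rho:=-Ly,\qquad \varrho:=B^\top y,
\end{align*}
respectively.
In particular, $\rho_i=\sum_j a_{ij}(y_j-y_i)$.
Let $\bar y:=\frac1N\sum_j y_j$ and $\tilde y:=\Pi y$, so that $\tilde y_i=y_i-\bar y$.
The outputs \emph{synchronize} if $\tilde y(t)\to0$ as $t\to\infty$, or equivalently, if $y_i(t)-y_j(t)\to0$ for all $i,j$.
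Since the eigenvalues of $L$ on $1_N^\perp$ are at least $\lambda_2$, we have $\lambda_2^2\Pi\le\lambda_2L\le L^2$, that is,
\begin{align}
	\lambda_2^2\|\tilde y\|^2\le\lambda_2\|\varrho\|^2\le\|\rho\|^2. \label{eq:Graph}
\end{align}

\section{Output Synchronization from the Adaptive Laws} \label{sec:Sync}

We now state and prove the two theorems of Kim and De Persis.
By \eqref{eq:Graph}, it is enough in each case to show that the measured errors tend to zero.

\subsection{Controllers at the nodes}

\begin{thm}[{\cite[Theorem 1]{Kim15}}] \label{thm:Nodes}
Let the systems \eqref{eq:System} be controlled by
\begin{subequations} \label{eq:Node}
\begin{align}
	\dot\xi_i&=s_i(\xi_i)-R_i^\top\rho_i, \label{eq:NodeIM}\\
	\dot k_i&=\gamma_i\|\rho_i\|^2, \label{eq:NodeGain}\\
	u_i&=-R_i\xi_i+k_i\rho_i, \label{eq:NodeOut}
\end{align}
\end{subequations}
with $\gamma_i>0$, $i\in\cN$.
Along every bounded closed-loop solution, $\|y_i(t)-\bar y(t)\|\to0$ as $t\to\infty$ for all $i\in\cN$.
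\end{thm}

\begin{rem}
As in \cite{Kim15} (see the proof of Proposition 3 there), the closed-loop solution consists of the system and controller states, here $(x,\xi,k)$, and boundedness refers to $[0,\infty)$.
The version in which only $x$ is assumed bounded is contained in Corollary~\ref{cor:OneState}.
\end{rem}

\begin{IEEEproof}
The signals $y$, $\rho$, $u$, and $\dot y_j=\frac{\partial h}{\partial x}(x_j)f(x_j,u_j,d_j)$ are continuous functions of the bounded signal $(x,\xi,k,d)$.
Hence there is $C>0$ with $\|\dot\rho_i(t)\|\le C$ for all $i$ and $t$.
Each $k_i$ is nondecreasing and bounded, so it has a finite limit $k_i^\infty$.

Fix $i$ and $t$, and put $r:=\|\rho_i(t)\|$.
Then $\|\rho_i(t+\tau)\|\ge r-C\tau\ge0$ for $0\le\tau\le r/C$, and \eqref{eq:NodeGain} gives
\begin{align}
	k_i^\infty-k_i(t)\ \ge\ \gamma_i\int_0^{r/C}(r-C\tau)^2\,d\tau\ =\ \frac{\gamma_i}{3C}\,\|\rho_i(t)\|^3. \label{eq:Cubic}
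\end{align}
The left-hand side tends to zero as $t\to\infty$.
Thus $\rho(t)\to0$, and $\tilde y(t)\to0$ by \eqref{eq:Graph}.
\end{IEEEproof}

\subsection{Controllers at the edges}

Put $s(w):=[s_1(w_1);\cdots;s_N(w_N)]$ and $R:=\diag(R_1,\dots,R_N)$.
Split $H:=(B^+\otimes I_q)R$ into block rows $H_1,\dots,H_E$ of height $q$.

\begin{thm}[{\cite[Theorem 2]{Kim15}}] \label{thm:Edges}
Let the systems \eqref{eq:System} be controlled by
\begin{subequations} \label{eq:Edge}
\begin{align}
	\dot\zeta_g&=s(\zeta_g)+H_g^\top\varrho_g, \label{eq:EdgeIM}\\
	\dot\kappa_g&=\delta_g\|\varrho_g\|^2, \label{eq:EdgeGain}\\
	v_g&=H_g\zeta_g+\kappa_g\varrho_g,\qquad u=-Bv, \label{eq:EdgeOut}
\end{align}
\end{subequations}
with $\delta_g>0$, $g=1,\dots,E$.
Along every bounded closed-loop solution, $\|y_i(t)-\bar y(t)\|\to0$ as $t\to\infty$ for all $i\in\cN$.
\end{thm}

\begin{IEEEproof}
Now $\dot y$ is a continuous function of the bounded signal $(x,\zeta,\kappa,d)$, so $\|\dot\varrho_g\|\le C$ for some $C>0$.
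Each $\kappa_g$ increases to a finite limit $\kappa_g^\infty$, and the integration in \eqref{eq:Cubic} gives
\begin{align*}
	\frac{\delta_g}{3C}\,\|\varrho_g(t)\|^3\le\kappa_g^\infty-\kappa_g(t)\to0.
\end{align*}
Hence $\tilde y(t)\to0$ by \eqref{eq:Graph}.
\end{IEEEproof}

Both theorems are now proved in full. Nothing below is needed for them.

\subsection{More on the argument}

The proofs did not use \eqref{eq:iOFP}, \eqref{eq:NodeIM}, or \eqref{eq:EdgeIM}, nor the fact that the systems are identical.
They therefore give the following more general statement.

\begin{prop} \label{prop:General}
Let $\dot x_i=f_i(x_i,u_i,d_i)$ and $y_i=h_i(x_i)\in\bR^q$, $i\in\cN$, with $f_i$ continuous and $h_i$ continuously differentiable.
Let $D\in\bR^{p\times N}$ have its kernel spanned by $1_N$, and let
\begin{align*}
	e=Dy,\qquad \dot k_\ell=\gamma_\ell\|e_\ell\|^2,\qquad \gamma_\ell>0,\qquad \ell=1,\dots,p.
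\end{align*}
If $x$, $u$, $d$, and $k$ are bounded on $[0,\infty)$, then the outputs synchronize.
\end{prop}

\begin{IEEEproof}
Again $\dot e$ is bounded, so \eqref{eq:Cubic} applies to each pair $(k_\ell,e_\ell)$ and gives $e(t)\to0$.
Since $D^+D$ is the orthogonal projector onto $(\ker D)^\perp=1_N^\perp$, we have $\tilde y=D^+e\to0$.
\end{IEEEproof}

With $D=B^\top$, this contains \cite[Corollaries 1 and 2]{Kim15} on adaptive networks with dynamic edges, because the inputs there are continuous functions of the closed-loop state.
In particular, the second of those corollaries holds on every connected graph, whereas \cite{Kim15} assumes a complete graph with equal weights.
These statements are conditional: we do not claim that solutions are bounded in this generality.
The argument does not cover \cite[Propositions 1 and 2]{Kim15}, which have no adaptive gain.

\section{Solution Boundedness} \label{sec:Bounded}

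Passivity and the internal models matter when the boundedness hypothesis has to be checked.
For example, if $f\equiv0$, $h(x_i)=x_i$, and the initial states are distinct, then $x$ is constant, some gain grows linearly, and the outputs do not synchronize.
The assumptions of Section~\ref{sec:Problem} exclude this behavior.
We show this with the functions introduced in \cite{Kim15}, but without a strict decay estimate and without the comparison functions of \cite[Lemma 1]{Kim15}.

\begin{prop} \label{prop:Bounds}
Under the assumptions of Section~\ref{sec:Problem}, consider a solution of \eqref{eq:System} with \eqref{eq:Node} or \eqref{eq:Edge} on $[0,T)$, where $0<T\le\infty$.
The controller states and all differences $x_i-x_j$ are bounded on $[0,T)$.
\end{prop}

\begin{IEEEproof}
Put $c:=\max\{\sigma,0\}/\lambda_2$.
Written out edge by edge, $L=BB^\top$ says that $\sum_{i<j}a_{ij}(y_i-y_j)^\top(z_i-z_j)=y^\top Lz$ for every $z\in\bR^{Nq}$.
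Summing \eqref{eq:iOFP} therefore gives
\begin{align}
	\sum_{i<j}a_{ij}\dot\Phi_{ij}\le\sigma y^\top Ly+y^\top L(u+d). \label{eq:Sum}
\end{align}

{\it (Nodes):}
By \eqref{eq:Graph} and \eqref{eq:NodeOut}, the right-hand side of \eqref{eq:Sum} is at most
\begin{align*}
	\sum_i\Big\{(c-k_i)\|\rho_i\|^2+\rho_i^\top R_i(\xi_i-w_i)\Big\}.
\end{align*}
The first term in braces equals $-\frac{d}{dt}(k_i-c)^2/(2\gamma_i)$.
The second is at most $-\frac{d}{dt}\|\xi_i-w_i\|^2/2$, by \eqref{eq:Exo} and \eqref{eq:NodeIM}.
Hence the following function does not increase:
\begin{align*}
	V:=\sum_{i<j}a_{ij}\Phi_{ij}+\sum_i\left\{\frac{(k_i-c)^2}{2\gamma_i}+\frac{\|\xi_i-w_i\|^2}{2}\right\}.
\end{align*}

{\it (Edges):}
Inequality \eqref{eq:Sum} also holds for the complete graph with weights $1/N$, whose Laplacian is $\Pi$.
The matrix $BB^+$ is the orthogonal projector onto $\operatorname{im}B=1_N^\perp$, so $BB^+=\Pi$ and $\Pi(u+d)=-B(v-Hw)$.
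With \eqref{eq:Graph} and \eqref{eq:EdgeOut}, we obtain
\begin{align*}
	\frac1N\sum_{i<j}\dot\Phi_{ij}
	\le\sigma\|\tilde y\|^2-\varrho^\top(v-Hw)
	\le\sum_g\Big\{(c-\kappa_g)\|\varrho_g\|^2-\varrho_g^\top H_g(\zeta_g-w)\Big\}.
\end{align*}
Here $(c-\kappa_g)\|\varrho_g\|^2=-\frac{d}{dt}(\kappa_g-c)^2/(2\delta_g)$, while \eqref{eq:Exo} and \eqref{eq:EdgeIM} give $-\varrho_g^\top H_g(\zeta_g-w)\le-\frac{d}{dt}\|\zeta_g-w\|^2/2$.
Hence the following function does not increase:
\begin{align*}
	W:=\frac1N\sum_{i<j}\Phi_{ij}+\sum_g\left\{\frac{(\kappa_g-c)^2}{2\delta_g}+\frac{\|\zeta_g-w\|^2}{2}\right\}.
\end{align*}

All terms of $V$ and $W$ are nonnegative, so in either case each term is bounded.
As $w$ is bounded, so are the controller states.
Finally, $\underline\alpha(\|x_i-x_j\|)\le\Phi_{ij}$ bounds $x_i-x_j$ across each edge of $\cG$, and adding along paths bounds all the differences.
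\end{IEEEproof}

\begin{cor} \label{cor:OneState}
Under the assumptions of Section~\ref{sec:Problem}, consider a solution of \eqref{eq:System} with \eqref{eq:Node} or \eqref{eq:Edge} on $[0,\infty)$.
If $x_i$ is bounded for at least one $i$, then the whole solution is bounded and the outputs synchronize.
\end{cor}

\begin{IEEEproof}
Proposition~\ref{prop:Bounds} bounds the other states, and Theorem~\ref{thm:Nodes} or \ref{thm:Edges} applies.
\end{IEEEproof}

We can also recover the sufficient condition for boundedness given in \cite{Kim15}.
It requires input-to-state stability relative to a compact set $\cX\subset\bR^n$, namely
\begin{align}
	\|x_i(t)\|_\cX\le\max\Big\{\beta\big(\|x_i(0)\|_\cX,t\big),\ \mu\Big(\sup_{0\le\tau\le t}\big\|[u_i(\tau);d_i(\tau)]\big\|\Big)\Big\} \label{eq:ISS}
\end{align}
along solutions of \eqref{eq:System}, where $\|\cdot\|_\cX$ is the distance to $\cX$, $\beta$ is of class $\mathcal{KL}$, and $\mu$ is of class $\cK$.

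\begin{cor}[{\cite[Proposition 3]{Kim15}}] \label{cor:ISS}
In addition to the assumptions of Section~\ref{sec:Problem}, let \eqref{eq:ISS} hold, let $h$ be globally Lipschitz, and let each $s_i$ be continuous (so that local solutions exist).
Then every maximal solution of \eqref{eq:System} with \eqref{eq:Node} or \eqref{eq:Edge} is defined and bounded on $[0,\infty)$, and its outputs synchronize.
\end{cor}

\begin{IEEEproof}
On the interval of existence, Proposition~\ref{prop:Bounds} and the Lipschitz property of $h$ bound the controller states and the differences $y_i-y_j$.
Thus $u$ is bounded, and then so is $x$ by \eqref{eq:ISS}.
A bounded maximal solution of a continuous vector field exists for all $t\ge0$, so Theorem~\ref{thm:Nodes} or \ref{thm:Edges} applies.
\end{IEEEproof}

\section{Conclusion}

Along a bounded solution on a connected graph, the adaptive laws of \cite{Kim15} force output synchronization through the single estimate \eqref{eq:Cubic}, whether the controllers sit at the nodes or at the edges.
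The role of incremental passivity and of the internal models is to bound the controller states and the differences between the system states.
For extensions that keep these adaptive laws, such as networks of nonidentical systems or networks with dynamic edges, Proposition~\ref{prop:General} leaves boundedness as the only point to be proved.

\begin{thebibliography}{11}

\bibitem{Stan07}
G.-B. Stan and R.~Sepulchre, ``Analysis of interconnected oscillators by dissipativity theory,'' \emph{IEEE Transactions on Automatic Control}, vol.~52, no.~2, pp. 256--270, 2007.

\bibitem{Shafi14}
S.~Y. Shafi and M.~Arcak, ``An adaptive algorithm for synchronization in diffusively-coupled systems,'' in \emph{Proceedings of the American Control Conference}, 2014, pp. 2220--2225. Numbering refers to arXiv:1309.1794.

\bibitem{Li13}
Z.~Li, W.~Ren, X.~Liu, and L.~Xie, ``Distributed consensus of linear multi-agent systems with adaptive dynamic protocols,'' \emph{Automatica}, vol.~49, no.~7, pp. 1986--1995, 2013.

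\bibitem{Bai13}
H.~Bai and S.~Y. Shafi, ``Output synchronization of nonlinear systems under input disturbances,'' arXiv:1312.6421, 2013.

\bibitem{Burger15}
M.~B\"{u}rger and C.~{De Persis}, ``Dynamic coupling design for nonlinear output agreement and time-varying flow control,'' \emph{Automatica}, vol.~51, pp. 210--222, 2015.

\bibitem{Kim15}
H.~Kim and C.~{De Persis}, ``Adaptation and disturbance rejection for output synchronization of incrementally output-feedback passive systems,'' arXiv:1509.03840, 2015. Journal version in \emph{International Journal of Robust and Nonlinear Control}, 2017. Statements and numbering refer to the arXiv version.

\bibitem{Byrnes84}
C.~I. Byrnes and J.~C. Willems, ``Adaptive stabilization of multivariable linear systems,'' in \emph{Proceedings of the 23rd IEEE Conference on Decision and Control}, 1984, pp. 1574--1577.

\bibitem{Ilchmann06}
A.~Ilchmann and E.~P. Ryan, ``Adaptive and non-adaptive control without identification: A survey,'' Preprint M 06/10, Institut f\"ur Mathematik, Technische Universit\"at Ilmenau, 2006.

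\bibitem{Stoorvogel26}
A.~A. Stoorvogel, A.~Saberi, and D.~Nojavanzadeh, ``Scale-free $\delta$-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances,'' arXiv:2602.10523, 2026.

\bibitem{Tao97}
G.~Tao, ``A simple alternative to the {B}arb\u{a}lat lemma,'' \emph{IEEE Transactions on Automatic Control}, vol.~42, no.~5, p. 698, 1997.

\bibitem{Farkas16}
B.~Farkas and S.-A. Wegner, ``Variations on {B}arb\u{a}lat's lemma,'' \emph{The American Mathematical Monthly}, vol. 123, pp. 825--830, 2016.

\end{thebibliography}

\end{document}
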